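# Widespread irrationality in random utility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caliari and Petri showed that a population in which nobody maximizes a preference can have the aggregate choices of a random utility model (RUM). We ask which irrational behaviors can be widespread in such a population. For a choice function $c$ on $N$ alternatives, let $s(c)$ be the largest fraction of a population with RUM aggregate choices that can follow $c$. Let $r(c)$ be its number of rationales in the sense of Kalai, Rubinstein and Spiegler. We prove that for every $\delta>0$ there is a constant $C$ such that
$$1/s(c)\le r(c)\le N^{\delta}/s(c)^{C}.$$
Hence a behavior can have share $N^{-o(1)}$ if and only if it has $N^{o(1)}$ rationales. The factor $N^\delta$ cannot be replaced by a power of $\log N$. When all menus are observed, a behavior with share one half has at most $1+\lceil\log_2N\rceil$ rationales, but at every fixed smaller share some behaviors need at least $\exp((\log N)^{1/2-o(1)})$.

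**Keywords:** Random utility, multiple rationales, aggregation, supermajority voting.

**JEL Classification:** D01, D71, D91.

## 1. Introduction

When aggregate choices fit a random utility model (RUM), it is tempting to conclude that individuals maximize preferences. Caliari and Petri (2024) show how weak this inference is. Whenever the data satisfy their correlation bounds, the same data are generated by a population in which everybody is irrational.

Their theorem counts irrational decision-makers without distinguishing among them. A behavioral economist usually has a particular rule of choice in mind, and wants to know how many people may be using it. This leads to our question: *which irrational behaviors can be shared by a large part of a population that is rational in the aggregate?*

**Example 1.** Wines are numbered in increasing order of price. Some diners always order the second-cheapest wine on the list. With three wines, this is the choice function $c$ below.

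| Menu | $2\,P_1\,1\,P_1\,3$ | $3\,P_2\,1\,P_2\,2$ | $c$ | $c'$ |
|---|---|---|---|---|
| $123$ | 2 | 3 | 2 | 3 |
| $12$ | 2 | 1 | 2 | 1 |
| $13$ | 1 | 3 | 3 | 1 |
| $23$ | 2 | 3 | 3 | 2 |

An equal mixture of $c$ and $c'$ has the same aggregate choices as an equal mixture of $P_1$ and $P_2$. So half of the diners may follow $c$ while the data fit a RUM exactly.

With $N$ wines and all lists observed, the largest possible share of this rule tends to $1/4$. By contrast, the share of diners who always order the middle-priced wine is at most $4/(N-2)$, whatever the other diners do.

What separates behaviors that can be common from behaviors that must be rare? We find the answer in the number of rationales of Kalai, Rubinstein and Spiegler (2002). This is the least number $r(c)$ of preferences such that every choice made by $c$ is optimal for one of them. When all menus are observed, almost every choice function needs $N-1$ rationales.

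It is easy to see that a behavior with $r$ rationales can have share $1/r$. Our main result is a converse. For every $\delta>0$, a behavior with share $\sigma$ has at most $N^\delta\sigma^{-C}$ rationales, where $C$ depends only on $\delta$. Thus a behavior must be polynomially rare exactly when it needs polynomially many rationales. The RUM hypothesis does not make anybody rational, but it limits the complexity of any irrationality that many people have in common.

We then study fixed shares when all menus are observed. Above one half, the behavior is rational. At one half, logarithmically many rationales suffice. Below one half, the worst case lies between $\exp((\log N)^{1/2-o(1)})$ and $\exp((\log N)^{2/3+o(1)})$. We do not determine the exact exponent.

### 1.1. Related Literature

The idea that irrational individuals can aggregate well goes back to Becker (1962). Hoderlein and Stoye (2014) and Im and Rehbeck (2022) bound the total fraction of irrational consumers, and Caliari and Petri (2024) compute its maximum for abstract menus. The last paper also shows that a RUM with full support can absorb a small group with arbitrary behavior. There the rest of the population is fixed and rational, whereas here it is unrestricted. Apesteguia and Ballester (2021) look for the largest part of the data that lies inside a model. We start from data inside the model and look for a large part that lies outside it.

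The number $1/s(c)$ is a fractional version of $r(c)$, analogous to the fractional dimension of a partial order (Brightwell and Scheinerman, 1992). With $K$ menus, the covering bound of Lovász (1975) gives $r(c)\le(1+\log K)/s(c)$. When all menus are observed and $c$ is irrational, this is worse than the universal bound $N-1$.

In geometric language, our main theorem constructs a weak $\varepsilon$-net in the space of linear orders. Moran and Yehudayoff (2020) bound such nets in terms of the Radon number. For linear orders that number is at least $N$, so their bound also exceeds $N-1$. We know of no earlier bound of order $o(N)$ for a fixed share below one half.

The proofs borrow several ideas. The short certificates in Appendix B are fingerprints in the style of Kleitman and Winston (1982). Our treatment of voting cycles adapts the region growing of Seymour (1995) and the induction of Bartal, Linial, Mendel and Naor (2005). The lower bound uses concentration on the sphere, following Matoušek (2002a) and Feige, Langberg and Schechtman (2004). Graphs defined by approximate rotations of a complex sphere appear in Liu, Reiher, Sharifzadeh and Staden (2021).

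## 2. Preliminaries

Let $X$ be a set of $N\ge3$ alternatives. A *menu* is a subset of $X$ with at least two elements. Choices are observed on a collection $\mathcal A$ of $K$ menus, which includes all menus of size two and three. The domain is *full* if $\mathcal A$ contains every menu. Logarithms are natural unless a base is shown.

A *choice function* selects an element $c(A)\in A$ from each $A\in\mathcal A$. A *preference* is a strict linear order $P$ on $X$, and $c_P(A)$ is the $P$-best element of $A$. A choice function is *rational* if it equals some $c_P$, and *irrational* otherwise. By Sen (1971), $c$ is irrational if and only if there are $B\subset A$ in $\mathcal A$ with $c(A)\in B$ and $c(B)\ne c(A)$.

### 2.1. Representations

A *stochastic choice function* $\rho$ assigns to each $A\in\mathcal A$ a probability distribution $\rho(\cdot,A)$ on $A$. A *population* is a distribution $\mu$ over choice functions. Its aggregate choices are
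$$\rho_\mu(x,A)=\mu(\{c:c(A)=x\}).$$
We write $\rho_c$ when $\mu$ is concentrated on $c$. A stochastic choice function is a *RUM* if it is the aggregate of a population of rational choice functions.

**Definition 2.1.** The *number of rationales* $r(c)$ is the least $r$ for which there are preferences $P_1,\dots,P_r$ with $c(A)\in\{c_{P_1}(A),\dots,c_{P_r}(A)\}$ for all $A\in\mathcal A$.

## 3. The share of an irrational behavior

**Definition 3.1.** The *maximal share* of a choice function $c$ is
$$s(c)=\max\{\mu(c):\rho_\mu\text{ is a RUM}\}.$$

The maximal share is the value of a zero-sum game in which one player picks a preference and the other picks a menu.

**Lemma 3.2.** *For every choice function $c$,*
$$s(c)=\max_{\rho\text{ a RUM}}\ \min_{A\in\mathcal A}\rho(c(A),A)=\min_{w}\ \max_P\ w(\{A:c_P(A)=c(A)\}),$$
*where $w$ ranges over probability distributions on $\mathcal A$.*

*Proof.* Every population satisfies $\mu(c)\le\rho_\mu(c(A),A)$ for all $A$. Conversely, let $\rho$ be a RUM and let $\sigma=\min_A\rho(c(A),A)$. If $\sigma=1$, then $\rho=\rho_c$. Otherwise $(\rho-\sigma\rho_c)/(1-\sigma)$ is a stochastic choice function. It is the aggregate of the population obtained by drawing from it independently in each menu. Mixing that population with mass $\sigma$ on $c$ gives aggregate $\rho$. This proves the first equality. The second is the minimax theorem. ∎

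Part (3) of the next result shows that little is lost by requiring the rest of the population to be irrational too.

**Proposition 3.3.** *Let $c$ be a choice function.*

1. *$s(c)\ge1/r(c)$.*
2. *If $c$ is irrational, then $s(c)\le1/2$.*
3. *If $c$ is irrational, there is a population $\mu$ with no rational member such that $\rho_\mu$ is a RUM and $\mu(c)\ge(1-\frac{2}{K-1})s(c)$.*

*Proof.* For (1), apply Lemma 3.2 to the uniform distribution on the rationales.

For (2), take $B\subset A$ with $c(A)\in B$ and $c(B)\neq c(A)$. Every RUM satisfies
$$\rho(c(A),A)+\rho(c(B),B)\le\rho(c(A),B)+\rho(c(B),B)\le1.$$

For (3), let $\rho$ attain the maximum in Lemma 3.2, and let $u(x,A)=1/|A|$, which is a RUM. Put $\theta=2/(K-1)$ and $\sigma=(1-\theta)s(c)$. The stochastic choice function
$$\rho'=\frac{(1-\theta)\rho+\theta u-\sigma\rho_c}{1-\sigma}$$
satisfies $\rho'\ge\theta u$. Hence none of its probabilities exceeds $1-\theta/2$, and any $K-1$ of them sum to at most $K-2$. By Theorem A.1, $\rho'$ is the aggregate of an irrational population. Mixing that population with mass $\sigma$ on $c$ gives the RUM $(1-\theta)\rho+\theta u$. ∎

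**Example 1 (continued).** Let $X=\{1,\dots,N\}$ with $N\ge4$, let the domain be full, and let $c$ be the second-cheapest rule.

Draw a uniformly random set $S\subseteq X$. Rank $S$ above its complement, and within each part rank cheaper wines first. This preference agrees with $c$ on a menu whenever $S$ contains its second-cheapest wine but not its cheapest. Hence $s(c)\ge1/4$.

For an upper bound, call $b$ a *record* of a preference if $b$ is ranked above all more expensive wines. Let $a<b$. A preference that agrees with $c$ on $\{a\}\cup\{b,\dots,N\}$ has $b$ as a record and does not have $a$ as a record. Take an optimal RUM in Lemma 3.2, and let $p_b$ be the probability that $b$ is a record. Then
$$2s(c)\le\Pr(\text{exactly one of }a,b\text{ is a record})+p_b-p_a.$$
Some $m\ge\sqrt N$ wines have their $p$-values in an interval of length $1/\lfloor\sqrt N\rfloor$. Averaged over pairs of these wines, the displayed probability is at most $(m^2/4)/\binom m2$. Therefore $s(c)=\frac14+O(N^{-1/2})$.

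The middle-priced rule chooses $i$ from $\{1,\dots,2i-1\}$. No preference agrees with it on two of the menus with $N/4<i\le N/2$, since each of them contains the choice from the other. There are at least $(N-2)/4$ such menus. By Lemma 3.2, its maximal share is at most $4/(N-2)$.

## 4. Widespread behaviors have few rationales

The main theorem provides one list of preferences for all sufficiently frequent choices. Say that a list *covers $\rho$ at level $\sigma$* if, whenever $\rho(x,A)\ge\sigma$, some $P$ in the list has $c_P(A)=x$.

**Theorem 4.1.** *Let $\rho$ be a RUM, let $0<\sigma\le1/2$, and let $j\ge1$ be an integer. Then $\rho$ is covered at level $\sigma$ by a list of at most*
$$240\,j^2(\log N)^2\,\sigma^{-13j^2}\,N^{(6+2\log j)/j}$$
*preferences.*

**Corollary 4.2.** *For every $\delta>0$ there is $C=C(\delta)$ such that, for all $N$, all domains $\mathcal A$ as in Section 2, and all choice functions $c$,*
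$$\frac1{s(c)}\le r(c)\le\frac{N^\delta}{s(c)^C}.$$
*In particular, a sequence of choice functions $c_N$ on $N$ alternatives satisfies $s(c_N)=N^{-o(1)}$ if and only if $r(c_N)=N^{o(1)}$.*

*Proof.* The first inequality is Proposition 3.3(1). The second is trivial for rational $c$, so assume that $\sigma=s(c)\le1/2$. A list that covers an optimal RUM of Lemma 3.2 at level $\sigma$ is a list of rationales for $c$.

Choose $j$ with $(6+2\log j)/j\le\delta/2$. Then choose $B\ge1$ with $240j^2(\log N)^2\le BN^{\delta/2}$ for all $N$. Since $B\le\sigma^{-\log_2B}$, the constant $C=13j^2+\log_2B$ works. ∎

The list in Theorem 4.1 is built by voting. Given a *committee* of $t$ preferences and an integer $j$, write $x\to y$ if $x\ne y$ and at most $j$ members rank $y$ above $x$. This relation can have cycles once there are enough alternatives (Greenberg, 1979). The next result bounds how many preferences it takes to work around them.

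**Proposition 4.3.** *Let $j\ge1$ and $t\ge12j$ be integers, and put*
$$\gamma=\frac{\log(8t)}{\lfloor t/(12j)\rfloor}.$$
*For every committee of $t$ preferences, $X$ can be partitioned into at most $2N^\gamma\log N$ sets, none of which contains a cycle of $\to$.*

A positive power of $N$ is unavoidable here. Take $j=1$ and $X=(\mathbb Z/t\mathbb Z)^m$. Let member $i$ rank the digits in the order $i,i+1,\dots,i-1$, and rank words lexicographically. A set without cycles must omit one continuation of every proper prefix, so it has at most $(t-1)^m$ elements. At least $N^{1/(t\log t)}$ sets are therefore needed.

*Proof of Theorem 4.1 (sketch).* The complete proof is in Appendix B. Suppose that $\rho(x,A)\ge\sigma$. We first find a small set $T\subseteq A\setminus\{x\}$ such that a preference ranking $x$ above $T$ is very unlikely to rank any given element of $A$ above $x$. This replaces all menus by a much smaller family of pairs $(x,T)$.

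Next we draw a committee of $t$ preferences from the RUM. With probability at least $\sigma^t$, all members rank $x$ above $T$. Each of them may still fail to choose $x$ from $A$. But they seldom object in favor of the same alternative, so the committee is likely to have $x\to y$ for every other $y\in A$. A moderate number of committees therefore handles all pairs. Proposition 4.3 turns each committee into a short list of preferences.

## 5. Discussion I - The threshold at one half

Let $R(N,\sigma)$ be the largest value of $r(c)$ among choice functions on the full domain with $s(c)\ge\sigma$. By Proposition 3.3, $R(N,\sigma)=1$ for $\sigma>1/2$.

**Theorem 5.1.** *Suppose that the domain is full.*

1. *$R(N,1/2)\le1+\lceil\log_2N\rceil$.*
2. *For each $\sigma\in(0,1/2)$ there are $\kappa,\kappa'>0$ such that, for all large $N$,*
$$\exp\left(\kappa\sqrt{\frac{\log N}{\log\log N}}\right)\le R(N,\sigma)\le\exp\left(\kappa'(\log N)^{2/3}\log\log N\right).$$
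3. *The lower bound in (2) holds for a choice function $c$ with two further properties. It has share at least $\sigma$ in a population with RUM aggregate choices and no rational member. Moreover, there are two asymmetric relations such that, in every menu, the alternative chosen by $c$ beats all others under one of them.*

*Proof.* See Appendix C. ∎

Part (2) shows that $N^\delta$ in Corollary 4.2 cannot be replaced by any power of $\log N$. Part (3) shows that transitivity alone can be responsible: two rationales would explain this behavior if they were allowed to have cycles.

## 6. Discussion II - What the rationales mean

Our results do not require a group to behave identically. Suppose that aggregate choices are a RUM, that a group has mass $m$, and that in every menu $A$ at least a fraction $p$ of the group chooses $c(A)$. Then $s(c)\ge mp$ by Lemma 3.2. The upper bounds thus apply to rules that are followed with error, even if nobody follows them exactly.

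The rationales need not be preferences that anybody holds. Let $X=\{x,y_1,\dots,y_{N-1}\}$ with the full domain. Let $P_i$ rank $y_i$ first and $x$ second, and mix the $P_i$ uniformly. Then $x$ is chosen with probability at least $1/2$ from every menu consisting of $x$ and at most $(N-1)/2$ other alternatives. Any list of at most $(N-1)/2$ of the $P_i$ fails on the menu formed by $x$ and their favorites. So Theorem 4.1 cannot be proved by selecting representative individuals.

## 7. Concluding remarks

Aggregate rationality is compatible with universal individual irrationality. It is not compatible with a large group sharing a behavior that needs polynomially many rationales.

Two quantitative questions remain. The exponent in Theorem 5.1(2) is located only between $1/2$ and $2/3$. Also, Theorem 4.1 improves on $N-1$ only for very large $N$. For a given rule on few alternatives, the linear program in Lemma 3.2 is the appropriate tool.

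## Appendix A. Auxiliary results

For a preference $P$, let $\mathcal A(P)$ be $\mathcal A$ without the menu formed by the two $P$-worst alternatives. It has $K-1$ elements.

**Theorem A.1** (Caliari and Petri, 2024). *A stochastic choice function $\rho$ is the aggregate of a population of irrational choice functions if and only if $\sum_{A\in\mathcal A(P)}\rho(c_P(A),A)\le K-2$ for every preference $P$.*

**Theorem A.2** (Matoušek, 2002b, Theorem 14.1.1). *Give the unit sphere of $\mathbb R^n$ its uniform probability measure. If a measurable set has measure at least $1/2$, then the set of points within Euclidean distance $\eta$ of it has measure at least $1-2e^{-\eta^2n/2}$.*

## Appendix B. Proof of Theorem 4.1

### B.1. Cycles under supermajority voting

*Idea of the proof.* We find two sets of alternatives between which all arrows point the same way, discard the remaining alternatives, and repeat inside each set. The sets are chosen so that the gain from splitting pays for what is discarded.

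*Proof of Proposition 4.3.* We show by induction on $m$ that every $Y\subseteq X$ of size $m\ge1$ has a cycle-free subset of size at least $m^{1-\gamma}$. A singleton suffices if $m=1$ or $\gamma\ge1$. Assume that $m\ge2$ and $\gamma<1$, and put $g=\lfloor t/(12j)\rfloor$.

**Step 1.** For $y\in Y$, let $I(y)$ be the set of members who rank $y$ among the $\lfloor m/2\rfloor$ worst elements of $Y$. Every member of $I(x)\setminus I(y)$ ranks $y$ above $x$. Hence $x\to y$ implies $|I(x)\setminus I(y)|\le j$.

Let $I$ be a most frequent value of $I(y)$, and define
$$\psi^+(y)=|I\setminus I(y)|,\qquad\psi^-(y)=|I(y)\setminus I|.$$
For $x,y\in Y$ with $x\to y$ we then have
$$\psi^+(y)\le\psi^+(x)+j,\qquad\psi^-(x)\le\psi^-(y)+j.\tag{1}$$
Each member lies in the symmetric difference of $I$ and $I(y)$ for at least $\lfloor m/2\rfloor\ge m/3$ elements $y$. So one of $\psi^+,\psi^-$ has average at least $t/6$ on $Y$. Call it $\psi$.

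**Step 2.** For $k=0,\dots,g$, let $Y_k=\{y\in Y:\psi(y)\le kj\}$ and $\beta_k=|Y_k|/m$. The choice of $I$ gives $\beta_0\ge2^{-t}$. Since $gj\le t/12$ and $\psi\le t$,
$$\frac t6\le\beta_g\frac t{12}+(1-\beta_g)t,$$
so $\beta_g\le10/11$.

There is a $k<g$ with $\beta_{k+1}\le\beta_k^{1-\gamma}$. Otherwise we would have
$$\log\frac1{\beta_g}\le(1-\gamma)^g\,t\log2\le\frac{\log2}{8}<\log\frac{11}{10},$$
a contradiction.

**Step 3.** For this $k$, the sets $Y_k$ and $Y\setminus Y_{k+1}$ are disjoint and nonempty. By (1), there is no arrow from the first to the second if $\psi=\psi^+$, and none from the second to the first if $\psi=\psi^-$.

Apply the induction hypothesis to each set. The union of the two resulting subsets is cycle-free, and its size is at least
$$m^{1-\gamma}\left[\beta_k^{1-\gamma}+(1-\beta_{k+1})^{1-\gamma}\right]\ge m^{1-\gamma}\left[\beta_{k+1}+1-\beta_{k+1}\right]=m^{1-\gamma}.$$
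This completes the induction.

Now remove cycle-free sets from $X$ one at a time. Each removal takes at least a fraction $N^{-\gamma}$ of what remains. After at most $1+N^\gamma\log N\le2N^\gamma\log N$ removals, nothing remains. ∎

**Lemma B.1.** *In the setting of Proposition 4.3, there is a list of at most $2N^\gamma\log N$ preferences such that, for each $x$, one of them ranks $x$ above all $y$ with $x\to y$.*

*Proof.* For each set in the partition, rank its elements first, in an order that extends $\to$. Rank the other alternatives below them. ∎

### B.2. Short certificates

Let $\nu$ be a distribution over preferences that generates $\rho$, and fix $\varepsilon\in(0,1)$. For $T\subseteq X\setminus\{x\}$, let $E(x,T)$ be the set of preferences that rank $x$ above every element of $T$. Define
$$D(x,T)=\big\{y\ne x:\ \nu(\{P\in E(x,T):yPx\})\le\varepsilon\big\}.$$
Call $(x,T)$ a *certificate* if $|T|\le1/\varepsilon$ and $\nu(E(x,T))\ge\sigma$.

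**Lemma B.2.** *There are at most $N^{2/\varepsilon}$ certificates. If $\rho(x,A)\ge\sigma$, then $A\setminus\{x\}\subseteq D(x,T)$ for some certificate $(x,T)$.*

*Proof.* Encode $T$ as a sequence of length $\lfloor1/\varepsilon\rfloor$, padded with copies of $x$. This gives at most $N^{1+1/\varepsilon}\le N^{2/\varepsilon}$ certificates.

For the second claim, start with $T=\emptyset$. While some $y\in A\setminus\{x\}$ lies outside $D(x,T)$, add it to $T$. Each addition lowers $\nu(E(x,T))$ by more than $\varepsilon$, so the process stops with $|T|\le1/\varepsilon$. Since $T\subseteq A\setminus\{x\}$, we have $\nu(E(x,T))\ge\rho(x,A)\ge\sigma$. ∎

### B.3. Drawing the committees

*Proof of Theorem 4.1.* Set
$$t=12j^2,\qquad\varepsilon=\frac{\sigma}{t\,(2N)^{1/j}}.$$
Say that a committee *serves* the certificate $(x,T)$ if $x\to y$ for all $y\in D(x,T)$.

**Step 1.** Fix a certificate and draw $t$ members independently from $\nu$. With probability at least $\sigma^t$, they all belong to $E(x,T)$. Conditional on this event they remain independent, and each ranks a given $y\in D(x,T)$ above $x$ with probability at most $\varepsilon/\sigma$. The conditional probability that more than $j$ of them do so is at most
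$$\binom t{j+1}\left(\frac\varepsilon\sigma\right)^{j+1}\le\left(\frac{t\varepsilon}\sigma\right)^{j+1}\le\frac1{2N}.$$
By a union bound over $y$, the committee serves the certificate with probability at least $\sigma^t/2$.

**Step 2.** Draw $M$ independent committees, where $M$ is the least integer greater than $4\log N/(\varepsilon\sigma^t)$. The probability that some certificate is served by none of them is at most
$$N^{2/\varepsilon}\exp(-M\sigma^t/2)<1.$$
We can therefore fix $M\le5\log N/(\varepsilon\sigma^t)$ committees that together serve every certificate.

**Step 3.** Apply Lemma B.1 to each committee and combine the lists. If $\rho(x,A)\ge\sigma$, then by Lemma B.2 some committee has $x\to y$ for all $y\in A\setminus\{x\}$. Hence some preference in the combined list chooses $x$ from $A$.

Here $\gamma=\log(96j^2)/j$, so the length of the list is at most
$$2MN^\gamma\log N\le10\,t\,(\log N)^2\sigma^{-t-1}(2N)^{1/j}N^{\log(96j^2)/j}.$$
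The theorem follows from $2^{1/j}\le2$, $t+1\le13j^2$ and $1+\log96<6$. ∎

## Appendix C. Proof of Theorem 5.1

### C.1. The upper bounds

The upper bound in (2) follows from Lemma 3.2 and Theorem 4.1 with $j=\lceil(\log N)^{1/3}\rceil$.

For (1), let $s(c)\ge1/2$ and write $E_A=\{P:c_P(A)=c(A)\}$. By Lemma 3.2 there is a distribution $\nu$ over preferences with $\nu(E_A)\ge1/2$ for all $A$.

Put $X_1=X$. For $i<N$, put $x_i=c(X_i)$ and $X_{i+1}=X_i\setminus\{x_i\}$, and let $x_N$ be the remaining alternative. Take the order $x_1,\dots,x_N$ as the first rationale. For $i<N$, let $F_i$ be the complement of $E_{X_i}$, so that $\nu(F_i)\le1/2$.

Suppose that the first rationale fails on $A$, and let $x_i$ be the element of $A$ with the least index. Then $A\subseteq X_i$ and $c(A)\ne x_i$, so $E_A\subseteq F_i$. It follows that $\nu(F_i)=1/2$, and that every preference in $F_i\cap\operatorname{supp}\nu$ belongs to $E_A$.

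It thus suffices to find preferences in $\operatorname{supp}\nu$ that meet every $F_i$ of probability $1/2$. By averaging, some preference in the support lies in at least half of any family of these events. There are fewer than $N$ events, so $\lceil\log_2N\rceil$ successive choices meet them all. ∎

### C.2. The lower bound

*Idea of the proof.* Alternatives are points of a complex sphere, and each is chosen over those near a fixed rotation of it. A random projection to the plane ranks them by angle and respects any one such choice with high probability. But every large set of alternatives contains a full turn, which no preference can respect.

Fix an integer $\ell\ge5$ with $\frac12-\frac2\ell>\sigma$. Put
$$\theta=\frac{2\pi}\ell,\quad\zeta=e^{\mathrm i\theta},\quad b=\frac{\sin^2\theta}{64\ell},\quad d=\left\lfloor\frac{\log N}{\log\log N}\right\rfloor,\quad\eta=d^{-1/4},\quad\Delta=\left\lfloor\frac{e^{b\sqrt d}}{\ell}\right\rfloor.$$
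Throughout, $N$ is large in terms of $\ell$ and $\sigma$.

**Step 1. The choice function.** Let $V$ be a maximal $\eta$-separated subset of the unit sphere of $\mathbb C^d$. Every point of the sphere is within $\eta$ of $V$. Comparing volumes gives $|V|\le(3/\eta)^{2d}\le N^{1/2+o(1)}$. We may therefore assume that $X$ contains $V$ and, for each $x\in V$, a separate alternative $x^*\notin V$.

For $x,y\in V$, call $y$ a *successor* of $x$ if $\|y-\zeta x\|\le8\eta$. This relation is asymmetric. Indeed, if $x$ and $y$ were successors of each other, then $|1-\zeta^2|=\|x-\zeta^2x\|\le16\eta$, which fails for large $N$.

Call a menu *special* if it has the form $\{x,x^*\}\cup T$, where $T$ consists of at most $\Delta$ successors of $x$. Such a menu determines $x$, and we let $c$ choose $x$ from it. On all other menus, let $c$ agree with a fixed preference $P_0$.

The two relations in part (3) are $P_0$ and the relation under which each $x\in V$ beats $x^*$ and its successors.

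**Step 2. Its share.** Let $G$ be a standard complex Gaussian vector in $\mathbb C^d$, and write $Z(v)=\sum_kG_kv_k$. For $v\ne0$, the argument of $Z(v)$ is uniform on $[0,2\pi)$, and $\Pr(|Z(v)|\ge u)=\exp(-u^2/\|v\|^2)$.

Define a random preference that ranks $V$ first, with smaller values of $\arg Z(x)$ preferred. Use $P_0$ for ties and for the other alternatives.

Fix a special menu $\{x,x^*\}\cup T$, and consider the conditions

- $\arg Z(x)\le2\pi-2\theta$;
- $|Z(x)|\ge\ell^{-1/2}$;
- $|Z(y)-\zeta Z(x)|<\ell^{-1/2}\sin\theta$ for all $y\in T$.

They fail with probabilities at most $2/\ell$, $1/\ell$ and $\Delta e^{-b\sqrt d}\le1/\ell$, respectively. When all three hold, the angle between $Z(y)$ and $\zeta Z(x)$ is less than $\theta$ for each $y\in T$. Hence
$$\arg Z(x)<\arg Z(y)<\arg Z(x)+2\theta,$$
and $x$ is chosen.

Mix this random preference with $P_0$ in equal proportions. The resulting RUM chooses $c(A)$ with probability at least $\frac12-\frac2\ell$ from every menu $A$. Lemma 3.2 gives $s(c)\ge\frac12-\frac2\ell>\sigma$. Since $K\to\infty$, Proposition 3.3(3) supplies the population required in part (3).

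**Step 3. Cycle-free sets are small.** Put $\xi=2e^{-\eta^2d}=2e^{-\sqrt d}$, so that $\ell\xi<1$. Let $W\subseteq V$ contain no cycle of successors, and let $U$ be the set of points of the sphere within $\eta$ of $W$. We claim that $U$ has measure at most $\xi$.

Suppose not. The set of points at distance at least $2\eta$ from $U$ then has measure less than $1/2$, since otherwise its $\eta$-neighborhood would meet $U$ by Theorem A.2. Apply Theorem A.2 to its complement. It shows that the points within $3\eta$ of $U$ have measure at least $1-\xi$.

Multiplication by $\zeta$ preserves the measure, and $\ell\xi<1$. So there is a point $z$ such that all of $z,\zeta z,\dots,\zeta^{\ell-1}z$ are within $3\eta$ of $U$. Choose $x_k\in W$ with $\|x_k-\zeta^kz\|\le4\eta$. Then $\|x_{k+1}-\zeta x_k\|\le8\eta$ for all $k$ modulo $\ell$. Thus $W$ contains a cycle of successors, a contradiction.

**Step 4. Its rationales.** Let $P_1,\dots,P_r$ be rationales for $c$, and suppose that $r\le\Delta$. For each $x\in V$, some $P_i$ ranks $x$ above all its successors. Otherwise we could pick, for each $i$, a successor that $P_i$ ranks above $x$. Together with $x$ and $x^*$, these would form a special menu from which no $P_i$ chooses $x$.

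Assign each $x$ to such an index $i$. The alternatives assigned to one index contain no cycle of successors, because $P_i$ is a linear order. The $\eta$-neighborhoods of these $r$ classes cover the sphere, so Step 3 gives $r\xi\ge1$.

We conclude that
$$r(c)\ge\min\{\Delta+1,\ 1/\xi\}\ge\min\left\{\frac{e^{b\sqrt d}}\ell,\ \frac{e^{\sqrt d}}2\right\}.$$
For large $N$, this is the lower bound in (2) with $\kappa=b/2$. ∎
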